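# What Does the Second Head Cost the Attacker? A Sharp Retraining Law for Transduction and Rejection

Claude

*Autonomous unpublished manuscript*

## Abstract

A transductive defense is retrained on each test batch, so an attacker must rerun it to learn whether a candidate attack works. Palumbo et al. (2024) observe that this makes their defense, which combines transduction with rejection, expensive to attack. We ask how much robustness this expense can buy. For every finitely supported distribution with deterministic labels, and every symmetric perturbation set, we determine the optimal error on $m$ test inputs against $N$ retrainings, for all subexponential $N$. It is
$$\tau^*+(1+o(1))\,\tfrac12G_N\sqrt{\kappa/m}.$$
Here $\tau^*$ and $\kappa$ come from a vertex cover linear program, and $G_N$ is the expected maximum of $N$ independent standard Gaussians. Hashing the batch attains this value, and our main contribution is an attack that matches it against every defense. An unlimited attacker removes the entire advantage over rejection alone. As the number of mutually confusable classes grows, we obtain the full trade-off between these extremes: the Gilbert–Varshamov curve.

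## 1 Introduction

*Transduction* lets a classifier inspect the whole test batch before answering, and *rejection* lets it abstain. Goldwasser et al. (2020) combined the two against arbitrary test inputs. Palumbo et al. (2024) did so for bounded perturbations, proving a generalization bound linear in the VC dimension and proposing a practical defense, TLDR. Linear bounds have since been obtained without transduction (Montasser, 2026; Hanneke & Shaeiri, 2026).

Their paper also points to a different kind of advantage. Each round of their attack retrains the defense, and their evaluation uses ten rounds. They record this as a practical obstacle for adversaries. We treat it as a resource for the defender:

> *How robust can transduction with rejection be against an attacker who can rerun it only $N$ times?*

Table 1 gives our answer. It involves the optimal error $\tau$ of a deterministic selective classifier, the optimal error $\tau^*$ with secret coins, and the mass $\kappa$ of the inputs on which an optimal defense must randomize.

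**Table 1. Optimal error against $N$ retrainings, when $\kappa>0$.** If $\kappa=0$, every entry is $\tau=\tau^*$.

| Budget | Rejection only | Transduction + rejection |
|---|---|---|
| $N=1$ | $\tau^*$ | $\tau^*$ |
| $2\le N\le e^{o(m)}$ | $\tau$ once $N$ exceeds the support size | $\tau^*+(1+o(1))\frac12G_N\sqrt{\kappa/m}$ |
| $N=e^{\rho m}$, $\rho\to0$ | $\tau$ | $\tau^*+(1+o(1))\sqrt{\kappa\rho/2}$ |
| unlimited | $\tau$ | $\tau$ |

The effect can be large. Take ten equally likely, mutually confusable inputs with distinct labels, and let $m=10^4$. Every defense has white-box error at least $0.9$. Yet a public deterministic defense, built from an ideal hash, keeps the error below $0.553$ against $2^{80}$ retrainings. So transduction can provide real security, while a feasible evaluation can greatly overstate its white-box robustness.

Sections 2 and 3 cover earlier work and definitions. Section 4 states the main results, Section 5 gives the defense and the attacks, and Section 6 treats many classes. Complete proofs are in Appendix A.

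## 2 Related Work

The closest results concern inductive classifiers without rejection. Their optimal robust accuracy is an integer packing value when the attacker sees the seed, and a fractional packing value when it does not (Feige et al., 2018; Dai et al., 2023; Gnecco Heredia et al., 2025). Zhang et al. (2026) extend this to countable supports and show that the largest gap with $k$ classes is $1/2-1/k$. Our $\tau$ and $\tau^*$ are the analogous quantities with rejection, and we claim no novelty for the gap between them. Our subject is the cost of closing that gap.

Chen et al. (2022) introduced the iterated attack GMSA and found empirically that retraining with private randomness helps. Lucas et al. (2023) showed that repeated queries erode randomized inductive defenses. Shi et al. (2019), Garg et al. (2020) and Głuch & Urbanke (2021) study bounded attackers against inductive classifiers. Deriving coins from a hash of the opponent's message is the idea of Fiat & Shamir (1986). We know of no earlier matching upper and lower bounds on the number of retrainings needed to attack a transductive defense.

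## 3 Preliminaries

Inputs follow a distribution $\mu$ with finite support $V\subseteq\mathcal X$, and each $v\in V$ has a label $y(v)\in\mathcal Y$. The perturbation set satisfies $x\in\mathcal U(x)$ and $\mathcal U=\mathcal U^{-1}$, as norm balls do.

**Transduction + rejection.** A *defense* is a random map $A:\mathcal X^m\to(\mathcal Y\cup\{\perp\})^m$. It is drawn once, independently of the clean batch $x\sim\mu^m$. Its randomness may include a training set, a seed or a hash function. Following Palumbo et al., a submitted batch $z\in\prod_i\mathcal U(x_i)$ causes an error at position $i$ if

- $z_i=x_i$ and $A(z)_i\ne y(x_i)$, or
- $z_i\neq x_i$ and $A(z)_i\notin\{y(x_i),\perp\}$.

Let $\mathrm{err}$ be the fraction of positions in error.

**Our setting: a retraining budget.** The attacker knows $\mu$, the labels, $\mathcal U$, the law of $A$ and $x$. It evaluates $A$ adaptively on at most $N$ batches and submits an admissible one among them. All other computation is free, including simulation of the defense with independent coins. Define
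$$R_m(N)=\inf_{\text{defenses}}\ \sup_{\text{attacks}}\ \mathbb E\,\mathrm{err}.$$
The case $N=1$ is private randomness, and unlimited $N$ is the white-box setting.

**The conflict graph.** Join $u,v\in V$ if $v\in\mathcal U(u)$ and $y(u)\ne y(v)$. A *fractional cover* is a function $\ell\ge0$ with $\ell(u)+\ell(v)\ge1$ on every edge. Let $\tau^*$ be the minimum of $\sum_v\mu(v)\ell(v)$ over fractional covers, and $\tau$ the minimum over $\{0,1\}$-valued ones. Define the *core* and its mass by
$$K=\{v:\ell(v)=\tfrac12\text{ in every optimal fractional cover}\},\qquad\kappa=\mu(K).$$
By Lemma A.1, $\kappa=0$ exactly when $\tau=\tau^*$. This always holds for two labels, since the graph is then bipartite.

**Rejection.** For a fixed selective classifier, the inputs on which no error can be forced form an independent set. Conversely, a classifier can accept an independent set and reject everything else. The optimal error is therefore $\tau$. For norm balls this is also the optimal error without rejection at half the radius (Tramèr, 2022). Secrecy helps little here: if $A(z)_i$ depends only on $z_i$, then $|V|$ constant batches reveal $A$ on $V^m$.

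## 4 Theoretical Analysis

**Theorem 4.1.** *For all $m,N\ge1$,*
$$\tau^*\le R_m(N)\le\tau^*+\sqrt{\frac{\kappa\ln N}{2m}}.$$
*If $\kappa>0$, $m\to\infty$, $N=N(m)\ge2$ and $\ln N=o(m)$, then*
$$R_m(N)=\tau^*+(1+o(1))\,\frac{G_N}{2}\sqrt{\frac{\kappa}{m}}.$$

The convergence depends on the distribution only through $\kappa$ and the constant $\phi$ of Lemma A.1. The support size and the input dimension do not otherwise enter. Since $G_N\sim\sqrt{2\ln N}$, we obtain the price of each additional unit of error.

**Corollary 4.2.** *Let $\kappa>0$, and let $N_m(\delta)$ be the least $N$ with $R_m(N)\ge\tau^*+\delta$. Then $\ln N_m(\delta)\ge2\delta^2m/\kappa$ for all $m$ and $\delta>0$, and*
$$\lim_{\delta\to0}\limsup_{m\to\infty}\frac{\ln N_m(\delta)}{\delta^2m}=\frac2\kappa.$$

The advantage over rejection alone rests entirely on the attacker's budget.

**Theorem 4.3.** *For every $m$ and every $N\ge|V|^m$, we have $R_m(N)=\tau$.*

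**Proof Sketch.** Consider the lower bound in Theorem 4.1. The attacker pairs each input with a conflicting one, using an optimal fractional matching, and swaps the two with probability $1/2$. Every defense then errs on half of the paired positions in expectation.

If the defense answers different swap patterns unpredictably, the best of $N$ random patterns gains the stated Gaussian term. The difficulty is that a defense can correlate its answers to make this gain smaller. To do so, it must predictably prefer one end of a pair to the other.

However, the defense sees only the submitted input, and not the edge along which it was paired. The core contains odd cycles, so predictable preferences force the defense to treat both ends of some edges alike. On such an edge the attacker swaps if both ends tend to be accepted, and stays if both tend to be rejected. This gains a constant, which exceeds the Gaussian term.

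For large $N$, the predictability may hold only on rare sets of batches. A noisy record of one output lets the attacker return to such a set within its budget.

## 5 Defense by Hashing

**Step (1).** Take an optimal cover $\ell:V\to\{0,\frac12,1\}$ that equals $\frac12$ exactly on $K$. Lemma A.1 provides one.

**Step (2).** Hash the entire batch $z$ to bits $\mathsf H(z)\in\{0,1\}^m$. Output $y(z_i)$ if $\ell(z_i)=0$, or if $z_i\in K$ and $\mathsf H(z)_i=1$. Reject in all other cases, including $z_i\notin V$.

Here $\mathsf H$ is a uniformly random function. In the random oracle model (Bellare & Rogaway, 1993), the defense is public and deterministic, and $N$ counts hash evaluations.

### 5.1 Adaptive Attacks

Let $w$ be the optimal fractional matching of Lemma A.1. Independently for each $i$, given $x_i=u$, choose $e_i=\{u,v\}$ with probability $w_{uv}/\mu(u)$. With the remaining probability put $e_i=\{u\}$. Each edge $uv$ is then chosen with probability $2w_{uv}$, and given $e_i$ the input $x_i$ is uniform on $e_i$.

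Let $I=\{i:x_i\in K\}$. These are exactly the positions at which $e_i$ is an edge inside $K$. For $i\notin I$, draw $z_i$ uniformly from $e_i$ and never change it. Write
$$\mathcal E=\big(A,\ (e_i)_{i\le m},\ (z_i)_{i\notin I}\big).$$
For $i\in I$, name the ends of $e_i$ by $\pm1$, using a fixed order on $V$. Batches are now points of the cube $Q=\{\pm1\}^I$. Given $\mathcal E$, the restriction of $x$ to $I$, still written $x$, is uniform on $Q$.

For $i\in I$, put $\xi_i(z)=1$ if $A(z)_i=y(z_i)$ and $\xi_i(z)=-1$ otherwise. Let $\zeta_i(z)=-\xi_i(z)z_i$. Set $\xi_i=\zeta_i=0$ for $i\notin I$. Call $\langle\zeta(z),x\rangle$ the *score* of $z$. Our attacks submit the evaluated batch with the highest score.

Position $i\in I$ is an error whenever $\zeta_i(z)x_i=1$. A paired position outside $I$ is an error with probability at least $1/2$, since the attack never again uses which end is clean. A position is paired with probability $2\tau^*$, so
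$$\mathbb E\,\mathrm{err}\ \ge\ \tau^*+\frac{\mathbb E\langle\zeta(z),x\rangle}{2m}.\tag{1}$$

**Case (1): unpredictable answers.** Evaluate $T$ independent uniform points of $Q$.

**Case (2): predictable answers.** Fix $t\in(0,1)$. A *hint* for $z$ is a vector $W\in\{\pm1\}^I$ of independent signs with means $t\zeta_i(z)$. Its likelihood relative to uniform signs is
$$r(W,z)=\prod_{i\in I}\big(1+tW_i\zeta_i(z)\big).$$
The procedure $\mathrm{Resample}(W,S,z_S)$ evaluates $T$ independent uniform batches that agree with $z$ on $S$. It returns one of them with probability proportional to $r(W,\cdot)$. The attack is:

1. Draw a uniform sign $s$, evaluate $Z^0=sx$, and draw a hint $W$ for $Z^0$.
2. Let $Z^1=\mathrm{Resample}(W,\emptyset)$ and $S=\{i\in I:\xi_i(Z^1)=-s\}$.
3. Let $Z^2=\mathrm{Resample}(W,S,Z^0_S)$.

For $s=1$, this keeps clean the positions at which $Z^1$ was rejected or mislabeled. For $s=-1$, it keeps perturbed the positions at which $Z^1$ was accepted with its own label. Choosing what to perturb from earlier models is also a step in the heuristic attack of Palumbo et al.

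## 6 The Full Trade-off for Many Classes

For mutually confusable classes we can also handle every exponential budget. Let $h_2$ be the binary entropy in bits.

**Theorem 6.1.** *Let $\mu$ be uniform on $k\ge3$ pairwise conflicting inputs. Fix $\rho\in(0,1]$, let $N=\lceil2^{\rho m}\rceil$, and define $\delta\in[0,\frac12)$ by $h_2(\delta)=1-\rho$. Then*
$$1-\delta-\frac{2}{\log_2k}\ \le\ \liminf_{m\to\infty}R_m(N)\ \le\ \limsup_{m\to\infty}R_m(N)\ \le\ 1-\delta.$$

As $k\to\infty$, the optimal robust accuracy therefore tends to the Gilbert–Varshamov distance $h_2^{-1}(1-\rho)$. It falls from $1/2$ to $0$ as the budget grows to $2^m$, and hashing is optimal along the whole curve.

## 7 Conclusion

For a known distribution and an unlimited attacker, transduction adds nothing to rejection. Against a bounded attacker, it preserves the value of secret randomness even when the defense is public. For subexponential budgets, no way of retraining on the batch does this asymptotically better than hashing it.

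## Appendix

## A Proof Details

### A.1 The Core

Part (a) below is classical (Nemhauser & Trotter, 1975; Picard & Queyranne, 1977). The constant in part (b) is a variant of Trevisan's (2012) bipartiteness ratio.

**Lemma A.1.**

*(a) Some optimal fractional cover has values in $\{0,\frac12,1\}$ and equals $\frac12$ exactly on $K$.*

*(b) There are edge weights $w\ge0$ of total $\tau^*$ such that $\sum_vw_{uv}\le\mu(u)$ for all $u$, with equality on $K$. No edge of positive weight leaves $K$. For some $\phi\in(0,1]$ and all $g:K\to\mathbb R$,*
$$\sum_{uv\subseteq K}w_{uv}|g(u)+g(v)|\ \ge\ \phi\sum_{uv\subseteq K}w_{uv}|g(u)-g(v)|.\tag{2}$$

*Proof.* The dual of fractional cover is fractional matching. By strict complementarity (Goldman & Tucker, 1956), there is an optimal pair $(\ell^\circ,w)$ in which an edge has positive weight exactly when it is tight for $\ell^\circ$.

Complementary slackness holds between $w$ and every optimal cover. Hence the vertices of $K$ are saturated. Also, a positive edge is tight in every optimal cover, so if one end lies in $K$ then both do.

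Suppose the left side of (2) vanishes, and extend $g$ by zero outside $K$. For small $\epsilon>0$, both $\ell^\circ+\epsilon g$ and $\ell^\circ-\epsilon g$ are covers, so both are optimal. The definition of $K$ forces $g=0$. The left side is thus a norm on $\mathbb R^K$, which gives (2).

For (a), the optimal covers form a convex set that lies in none of the hyperplanes $\ell(v)=\frac12$ with $v\notin K$. So some optimal cover avoids all of them. Round its values below $\frac12$ to $0$ and those above $\frac12$ to $1$. This preserves feasibility, tight edges and zeros. The result is optimal by complementary slackness. ∎

### A.2 Theorem 4.1: The Defense

An input with $\ell(x_i)=0$ is never an error, since all its neighbors are rejected. Let $M=\#\{i:x_i\in K\}$. An input $x_i\in K$ can be an error only in two ways:

- $z_i=x_i$ and $\mathsf H(z)_i=0$;
- $z_i\ne x_i$ and $\mathsf H(z)_i=1$.

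For the second, note that each neighbor of $x_i$ either lies in $K$ or is always rejected.

For each new batch, the number of these events is $\mathrm{Bin}(M,\frac12)$, conditionally on $x$ and all earlier evaluations. With $B_1,\dots,B_N$ conditionally independent copies of this variable,
$$R_m(N)\le\tau^*+\frac1m\,\mathbb E\max_{n\le N}\Big(B_n-\frac M2\Big).\tag{3}$$
The sub-Gaussian maximal inequality bounds the expectation by $\mathbb E\sqrt{M\ln N/2}\le\sqrt{\kappa m\ln N/2}$. For fixed $N$, the central limit theorem and bounded second moments show that it is $(1+o(1))\frac12G_N\sqrt{\kappa m}$.

One uniform point of $Q$ has expected score zero, so (1) gives $R_m(N)\ge\tau^*$. It remains to prove the asymptotic lower bound. By passing to subsequences, we may assume that $N$ is constant or that $N\to\infty$.

### A.3 Two Lemmas for the Attacks

Let $Z$ be uniform on $Q$ given $\mathcal E$. Let $\bar Z\in V^m$ be the corresponding batch of inputs, including the frozen positions. Let $\mathcal E_{-i}$ be $\mathcal E$ without its data for position $i$. The first lemma expresses the fact that the defense does not see $e_i$.

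**Lemma A.2.** *Let $(\Phi,\Psi)$ be a function of $\bar Z$, $\mathcal E_{-i}$ and independent coins. Suppose $\Phi$ is real, bounded, and zero when $i\notin I$. Then*
$$\mathbb E\big|\mathbb E[\Phi\mid\mathcal E,\Psi]\big|\ \ge\ \phi\ \mathbb E\big|\mathbb E[\Phi Z_i\mid\mathcal E,\Psi]\big|,$$
*where $\Phi Z_i$ is read as zero when $i\notin I$.*

*Proof.* The pairs $(e_j,\bar Z_j)$ are independent of one another and of $A$, and each is distributed as $(e_j,x_j)$. Put $\mathcal F=\sigma(\mathcal E_{-i},\Psi)$. Given $(\mathcal F,\Phi,\bar Z)$ with $\bar Z_i=u$, the edge $e_i$ equals $\{u,v\}$ with probability $w_{uv}/\mu(u)$.

Define $g(u)=\mathbb E[\Phi\mathbf 1\{\bar Z_i=u\}\mid\mathcal F]/\mu(u)$. For an edge $uv\subseteq K$,
$$\mathbb E[\Phi\mathbf 1\{e_i=uv\}\mid\mathcal F]=w_{uv}\big(g(u)+g(v)\big),$$
$$\mathbb E[\Phi Z_i\mathbf 1\{e_i=uv\}\mid\mathcal F]=\pm w_{uv}\big(g(u)-g(v)\big).$$
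On the event $i\in I$, conditioning on $(\mathcal E,\Psi)$ is the same as conditioning on $(\mathcal F,e_i)$. The claim is therefore the expectation of (2). ∎

The second lemma is a standard fact about importance resampling; compare Song et al. (2016) and Chatterjee & Diaconis (2018).

**Lemma A.3.** *Let $Z$ be uniform on a finite product set. Given $Z$, let the sign vector $W$ have density $r(\cdot,Z)>0$ relative to uniform. Let $S$ be a random set of coordinates that is independent of $Z$ given $W$. Then $\mathrm{Resample}(W,S,Z_S)$ can be coupled with a fresh draw from the law of $Z$ given $(W,S,Z_S)$ so that, for every $L>0$, they differ with probability at most*
$$\Pr[r(W,Z)>L]+L/T.$$

*Proof.* Fix $(W,S,Z_S)$. Let $\bar r$ be the mean of $r(W,\cdot)$ under the law of a candidate. The target law $P$ has density $f=r(W,\cdot)/\bar r$ relative to that law. Write $C_1,\dots,C_T$ for the candidates. By symmetry and Jensen's inequality, the output is $z$ with probability
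$$P(z)\ \mathbb E\frac{T}{f(z)+\sum_{n\ge2}f(C_n)}\ \ge\ P(z)\frac{T}{f(z)+T}.$$
The total variation distance is thus at most $\mathbb E_P\min(1,f/T)$. Its average is at most $\Pr[r(W,Z)>L]+(L/T)\,\mathbb E[1/\bar r]$.

Let $r_0(W)$ be the mean of $r(W,\cdot)$ over the whole product set. Relative to uniform, $W$ has density $r_0$, and $Z_S$ given $(W,S)$ has density $\bar r/r_0$. Hence $\mathbb E[1/\bar r]=\mathbb E[1/r_0(W)]=1$. ∎

### A.4 Theorem 4.1: Constant Budget

Fix $N\ge2$ and any sequence of defenses. Given $\mathcal E$, let $C_1,\dots,C_N$ be independent uniform points of $Q$, independent of $x$. Put
$$a_m=\frac{\mathbb E\langle\zeta(C_1),\zeta(C_2)\rangle^2}{m^2}=\frac1{m^2}\sum_{i,j}\mathbb E\Big[\big(\mathbb E[\zeta_i(Z)\zeta_j(Z)\mid\mathcal E]\big)^2\Big].$$
Pass to a subsequence along which $a_m\to a$.

**Suppose $a=0$.** Evaluate $C_1,\dots,C_N$. Given these points and $\mathcal E$, the scores divided by $\sqrt m$ are sums of independent signs, with coefficients at most $m^{-1/2}$ in absolute value. Their covariance matrix tends in probability to $\kappa\,\mathrm{Id}$. By the multivariate central limit theorem and bounded second moments, the expected best score is $(1+o(1))G_N\sqrt{\kappa m}$. Now apply (1).

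**Suppose $a>0$.** For $i\ne j$, apply Lemma A.2 at $i$ with $\Phi=\xi_i\zeta_j$, and then at $j$ with $\Phi=\xi_i\xi_j$. This gives
$$\mathbb E\big|\mathbb E[\xi_i\xi_j\mid\mathcal E]\big|\ge\phi^2\,\mathbb E\big|\mathbb E[\zeta_i\zeta_j\mid\mathcal E]\big|,$$
which also holds for $i=j$. The right side, averaged over $i,j$, is at least $\phi^2a_m$.

Let $D=\langle\xi(C_1),\xi(C_2)\rangle$. By Cauchy–Schwarz, $\mathbb ED^2\ge\phi^4a_m^2m^2$. Since $|D|\le m$, we get $\mathbb E|D|\ge\phi^4a_m^2m$.

The attacker evaluates $C_1$, draws a uniform sign $s$, and evaluates the batch $Z'$ with $Z'_i=-s\,\xi_i(C_1)x_i$. Given $(\mathcal E,C_1,s)$, this batch is uniform on $Q$. Its score is $s\langle\xi(C_1),\xi(Z')\rangle$, which has the law of $D$ times an independent sign. The score of $C_1$ has expected absolute value at most $\sqrt m$. So the better of the two scores has expectation at least $\frac12\mathbb E|D|-\sqrt m=\Omega(m)$, which is more than required. ∎

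### A.5 Theorem 4.1: Growing Budget

Fix $\eta\in(0,1)$. Put $T=\lfloor(N-1)/3\rfloor$ and define $t$ by
$$\kappa mt^2=2(1-\eta)\ln T.$$
Then $t\to0$ and $mt^2\to\infty$. Run both attacks of Section 5.1, using $3T+1\le N$ evaluations. All asymptotic estimates below are uniform over defenses.

Let $W$ be a hint for a uniform $Z\in Q$. Given $(\mathcal E,Z)$, the products $W_i\zeta_i(Z)$ for $i\in I$ are independent signs of mean $t$. The events $i\in I$ are independent and have probability $\kappa$. Hence:

- $\langle\zeta(Z),W\rangle$ has mean $t\kappa m$ and variance at most $m$;
- $\ln r(W,Z)$ has mean $(1+o(1))\kappa mt^2/2=(1-\eta+o(1))\ln T$ and variance $O(\ln T)$.

Apply Lemma A.3 conditionally on $\mathcal E$, with $L=T^{1-\eta/2}$. By Chebyshev's inequality, each call to Resample agrees with an exact conditional draw with probability $1-o(1)$.

The two attacks are governed by the same quantity,
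$$b=\frac1m\sum_i\mathbb E\big|\mathbb E[\zeta_i(Z)\mid\mathcal E,W_{<i}]\big|.$$

**Case (1).** For $\omega\in Q$, let $F(\omega)=\mathbb E[\max_{n\le T}\langle\zeta(C_n),\omega\rangle\mid\mathcal E]$, where the $C_n$ are independent and uniform. The expected best score of this attack is $\mathbb EF(x)$.

We first bound $\mathbb EF(W)$. Since $tm\gg\sqrt m$, Lemma A.3 with $S=\emptyset$ shows that, with probability $1-o(1)$, some candidate satisfies $\langle\zeta(C_n),W\rangle\ge(1-o(1))t\kappa m$. On the remaining event the maximum is at least $\langle\zeta(C_1),W\rangle$, whose second moment is at most $t^2m^2+m$. By Cauchy–Schwarz, that event costs $o(tm)$. Thus $\mathbb EF(W)\ge(1-o(1))t\kappa m$.

Next, couple $W$ with a uniform $x$ one coordinate at a time, as in Marton (1986). Coordinate $i$ then differs with conditional probability
$$\tfrac12\big|\mathbb E[W_i\mid\mathcal E,W_{<i}]\big|=\tfrac t2\big|\mathbb E[\zeta_i(Z)\mid\mathcal E,W_{<i}]\big|.$$
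Changing one coordinate changes $F$ by at most $2$. Therefore
$$\mathbb EF(x)\ge(\kappa-b-o(1))\,tm.\tag{4}$$

**Case (2).** Put $\beta_i=\mathbb E[\xi_i(Z)\mid\mathcal E,W]$. Lemma A.2 with $\Phi=\xi_i(Z)$ and $\Psi=W_{<i}$, followed by Jensen's inequality, gives $\sum_i\mathbb E|\beta_i|\ge\phi bm$. Hence
$$\sum_i\mathbb E\beta_i^2\ge\phi^2b^2m.$$

Replace both calls to Resample by exact draws. This changes the expected score by $o(m)$. Since $x$ is uniform, $(\mathcal E,Z^0,W)$ has the law of $(\mathcal E,Z,W)$ and is independent of $s$. Given $(\mathcal E,W)$, the variables $s$, $Z^0$ and $Z^1$ are independent.

The batch $Z^2$ redraws $Z^0$ outside $S$ from its conditional law. So $s$, $Z^1$ and $Z^2$ are also independent given $(\mathcal E,W)$, and both batches have the conditional law of $Z$.

The score of $Z^2$ is $-s\sum_{i\in I}\xi_i(Z^2)Z^2_iZ^0_i$. A term with $i\in S$ equals $\xi_i(Z^1)\xi_i(Z^2)$. Each $i\in I$ lies in $S$ for exactly one value of $s$. These terms therefore contribute $\frac12\sum_i\mathbb E\beta_i^2$ in expectation.

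For the other terms, condition on $\mathcal G=(\mathcal E,W,s,Z^1,Z^0_S)$. Then $Z^0$ and $Z^2$ are independent. So term $i$ has conditional mean at least $-|\theta_i|$, where $\theta_i=\mathbb E[Z^0_i\mid\mathcal G]$. Pinsker's inequality, subadditivity of entropy and the chain rule give
$$\tfrac12\,\mathbb E\sum_{i\in I\setminus S}\theta_i^2\ \le\ \mathbb E\,\mathrm{KL}\big(\mathrm{law}(Z^0_{I\setminus S}\mid\mathcal G)\,\big\|\,\mathrm{unif}\big)\ \le\ \mathrm{MI}(Z^0;W\mid\mathcal E)\ \le\ \mathbb E\ln r(W,Z^0),$$
where $\mathrm{MI}$ denotes mutual information. The last quantity is $O(mt^2)$. By Cauchy–Schwarz, these terms contribute at least $-O(tm)=-o(m)$. Thus
$$\mathbb E\langle\zeta(Z^2),x\rangle\ge\big(\tfrac12\phi^2b^2-o(1)\big)m.\tag{5}$$

**Combining the cases.** If $b\le\eta\kappa$, use (4). Otherwise (5) is $\Omega(m)$, which exceeds $t\kappa m$ for large $m$. Either way, the expected best score is at least
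$$(1-\eta-o(1))\,t\kappa m=(1-\eta-o(1))\sqrt{2(1-\eta)\kappa m\ln T}.$$
Apply (1), use $G_N\sim\sqrt{2\ln T}$, and let $\eta\to0$. This completes the proof of Theorem 4.1. ∎

*Proof of Corollary 4.2.* The lower bound follows from the first part of Theorem 4.1. Suppose the upper bound fails. Then there are $c>2/\kappa$, $\delta_j\to0$ and $m_j$ with $\delta_j^2m_j\to\infty$ such that $N_j=\lfloor e^{c\delta_j^2m_j}\rfloor$ satisfies $R_{m_j}(N_j)<\tau^*+\delta_j$. But Theorem 4.1 gives $R_{m_j}(N_j)-\tau^*\sim\delta_j\sqrt{c\kappa/2}$, a contradiction. ∎

### A.6 Theorem 4.3: Unlimited Budget

Rejection alone attains $\tau$. For the converse, fix $A$. Let $\Lambda(x)$ be the largest number of errors over admissible $z\in V^m$, which the attacker finds by exhaustive search. Define $f_0=-\Lambda$ and
$$f_i(x)=f_{i-1}(x)+\mathbf 1\{f_{i-1}(x^{i\to v})\ge f_{i-1}(x)\text{ for some neighbor }v\text{ of }x_i\},$$
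where $x^{i\to v}$ replaces entry $i$ by $v$.

With the other entries fixed, the indicator vanishes exactly at the strict local maxima of a function on the conflict graph. These form an independent set, so the indicator has mean at least $\tau$. Hence $\mathbb Ef_m\ge m\tau-\mathbb E\Lambda$. It suffices to show that $f_m(z)\le0$ for every $z\in V^m$.

Set $x^{(m)}=z$. For $i=m,\dots,1$, define $x^{(i-1)}$ from $x^{(i)}$, whose $i$th entry is still $z_i$:

- If the $i$th indicator is $0$ at $x^{(i)}$, or if $A(z)_i\ne y(z_i)$, change nothing.
- Otherwise, replace entry $i$ by a neighbor that witnesses the indicator.

Whenever the indicator is $1$, the output $A(z)_i$ is an error for the clean input $x^{(0)}_i$. So
$$f_i(x^{(i)})\le f_{i-1}(x^{(i-1)})+\mathbf 1\{\text{error at }i\}.$$
By symmetry of $\mathcal U$, the batch $z$ is admissible for $x^{(0)}$. Summing over $i$ gives $f_m(z)\le-\Lambda(x^{(0)})+\Lambda(x^{(0)})=0$. ∎

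### A.7 Theorem 6.1: Many Classes

Here $K=V$ and $\tau^*=\frac12$. For $0\le\delta'<\delta$,
$$\Pr[\mathrm{Bin}(m,\tfrac12)\ge(1-\delta')m]\le2^{-(1-h_2(\delta'))m}=o(1/N).$$
With (3), this proves the upper bound. The case $\delta=0$ is trivial.

For the attack, fix $A$ and $\delta'\in(\delta,\frac12)$, and put $t=1-2\delta'$. Define $\xi_i$ on all of $V^m$ as before. Evaluate $x$, and draw independent signs $W_i$ with means $t\xi_i(x)$. Let $S=\{i:W_i=-1\}$. Submit $Z=\mathrm{Resample}(W,S,x_S)$, run over $V^m$ with $T=N-1$ and $r(W,z)=\prod_i(1+tW_i\xi_i(z))$.

In probability, $\frac1m\log_2r(W,x)\to1-h_2(\delta')<\rho$. By Lemma A.3 we may treat $Z$ as an exact draw, at a cost of $o(1)$. Then $(Z,W)$ has the law of $(x,W)$, so $\xi_i(Z)=W_i$ with probability $1-\delta'$. On that event, position $i$ is an error unless $i\notin S$ and $Z_i=x_i$.

Let $J=\#\{i\notin S:Z_i=x_i\}$. Given $(W,x_S)$, the batches $Z$ and $x$ are independent. If $x_{S^c}$ were uniform, $k^J$ would have mean at most $2^m$. The entropy inequality $\mathbb E_Pg\le\mathrm{KL}(P\|P')+\ln\mathbb E_{P'}e^g$ therefore gives
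$$(\ln k)\,\mathbb EJ\ \le\ \mathbb E\,\mathrm{KL}\big(\mathrm{law}(x_{S^c}\mid W,x_S)\,\big\|\,\mathrm{unif}\big)+m\ln2\ \le\ \mathrm{MI}(x;W)+m\ln2\ \le\ 2m\ln2.$$
The error is at least $1-\delta'-2/\log_2k-o(1)$. Let $\delta'\downarrow\delta$. ∎

## B Limitations

The optimal defense knows the distribution, and its public version assumes an ideal hash. We prove no robustness guarantee for TLDR itself. Error is measured on one submitted batch, and the defense does not protect against an attacker who can pool successes from different submissions. For a general distribution and $N=e^{\rho m}$, our bounds are sharp as $\rho\to0$ and for $\rho\ge\ln|V|$. We have not determined the curve in between, except in the many-class limit of Theorem 6.1.
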